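# Indirect Causes in Arbitrary Causal Nets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A cause is expected to raise the probability of its effect in the obtaining circumstances. For a direct cause, these circumstances may be taken to be the rest of the effect's past. For an indirect cause, part of that past has to be left open, and it is not obvious that any choice of this part will work.

Spohn (1990) gives an answer for one kind of case. His Theorem 16 shows that, conditional on a suitable set of facts, a causal chain is a Markov chain whose first member is positively relevant to its last. The theorem requires ideal circumstances in every world compatible with these facts. By his Theorem 17, moreover, a suitable set exists only if a single chain leads from the cause to the effect. He leaves open how to treat more complex nets, when suitable facts exist, and what the circumstances of an indirect causal relation are in general.

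I shall show that the restriction to a single chain can be removed. Suppose that circumstances are ideal in the actual world alone, and that the variables on the chains from $A$ to $B$ are binary. If there is any such chain, then one of them can be isolated by conditioning on actual facts, however the chains are entangled. Given these facts, the chain is Markovian, and the relevance of $A$ to $B$ has the sign of the chain and an explicit value. In particular, if all the chains are causal chains, $A$ raises the probability of $B$. The links need not keep their signs in other worlds.

When all variables are binary, there are exact converses. I determine which sets of intermediate facts guarantee positive relevance, which nets admit such a set, and when Spohn's product formula can be retained. Deciding whether a net with links of both signs admits such a set is NP-complete.

Section 2 fixes the framework. Section 3 presents the difficulty and reviews earlier work. Section 4 proves the main result, Theorem 3. Section 5 proves the converses.

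Throughout, the frame is finite and the probability measure strictly positive. Time is linearly ordered, except in one remark at the end of Section 4.

## 2 The Formal Framework

Let $I$ be a finite set of variables, linearly ordered by temporal precedence, each with finitely many values. A world $\upsilon$ gives each variable $k$ a value $\upsilon_k$, and $P$ gives each world a positive probability. For $M\subseteq I$, ${}^\upsilon M$ is the set of worlds agreeing with $\upsilon$ on $M$. The past of $l$ is $\{<l\}$, and $(i,j)$ and $[i,j]$ are temporal intervals.

Fix the actual world $\omega$, and label the values so that $\omega_k=1$ for all $k$. The other value of a binary variable is $0$. Fix also binary variables $i<j$, and put $A={}^\omega i$ and $B={}^\omega j$. Finally, let

$$f_l(\upsilon)=P({}^\omega l\mid{}^\upsilon\{<l\}),\qquad p_l=f_l(\omega).$$

**Definition 1:** There is a *link* $k\to l$ iff $k<l$ and $f_l(\upsilon)\ne p_l$ for some $\upsilon$ differing from $\omega$ only at $k$. Then $k$ is a *parent* of $l$, and $l$ a *child* of $k$. The set of parents of $l$ is $N(l)$. For binary $k<l$, the *strength* $x_{kl}$ is $p_l-f_l(\upsilon)$, where $\upsilon$ differs from $\omega$ exactly at $k$. Its sign is $\sigma_{kl}$. The links with their signs form the *net*.

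A *chain* is a sequence of one or more variables, each linked to the next. The sign of a chain of binary variables is the product of the signs of its links. It is a *causal chain* iff all its links are positive.

Thus $N(l)$ is Spohn's $R_\omega({}^\omega l)$. For binary variables, his Definition 8 makes $A$ causally relevant to $B$ iff a chain leads from $i$ to $j$, and a cause of $B$ iff a causal chain does.

**Definition 2:** $P$ is *ideal in $\omega$* iff, for all $k<l$ in $[i,j]$ with $k$ binary,

$$f_l(\upsilon)=p_l-(1-\upsilon_k)\,x_{kl}\quad\text{whenever $\upsilon$ agrees with $\omega$ on }N(l)-\{k\}.\tag{1}$$

By Spohn's Theorem 6, this is his condition that the actual circumstances of ${}^\omega k$ and ${}^\omega l$ coincide with the ideal ones. Taking $k=i$ shows that $f_l(\upsilon)=p_l$ whenever $i<l\le j$ and $\upsilon$ agrees with $\omega$ on all of $N(l)$. I count this as part of (1).

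Condition (1) says nothing about worlds in which two parents of $l$ deviate from $\omega$. There $f_l$ may depend in any way on the whole past. So the net need not be a Bayesian net for $P$.

Spohn's condition (P) expresses the idea of positive relevance by asking that $A$ become a direct cause of $B$ when some variables between $i$ and $j$ are deleted from the frame. The past of $i$ is then always held fixed, and the future of $j$ plays no role. We may therefore condition on ${}^\omega\{<i\}$ once and for all, and **assume that $I=[i,j]$**. This preserves (1), as well as the links and strengths within the interval. For $M\subseteq(i,j)$, put

$$\Delta(M)=P(B\mid A\cap{}^\omega M)-P(B\mid\bar A\cap{}^\omega M).$$

Then $A$ is a direct cause of $B$ in the frame $M\cup\{i,j\}$ iff $\Delta(M)>0$. The task is to find such an $M$ from the net.

## 3 The Difficulty with Several Chains

Take four binary variables $i<k<l<j$. Let $f_k$ be $0.6$ if $\upsilon_i=1$ and $0.4$ otherwise, and let the other probabilities be as follows.

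| arguments | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $f_l(\upsilon_i,\upsilon_k)$ | 0.6 | 0.5 | 0.5 | 0.1 |
| $f_j(\upsilon_k,\upsilon_l)$ | 0.5 | 0.4 | 0.4 | 0.9 |

Circumstances are ideal in every world, and all five links are positive in $\omega$. Three causal chains lead from $i$ to $j$, so Spohn's Theorem 16 does not apply.

If both mediators are deleted, we get $\Delta(\emptyset)=-0.154$. One might instead select the chain $\langle i,k,j\rangle$, which has no shortcut, and hold the remaining variable fixed. This fails as well, since

$$\Delta(\{l\})=0.1\left(\tfrac{9}{14}-\tfrac{10}{13}\right)<0.$$

If we select $\langle i,l,j\rangle$, however, we obtain $\Delta(\{k\})=0.01$. It remains to be explained why this choice works, and why a choice like it is always available.

The familiar results on nets do not explain it. Eells and Sober (1983) obtain positive relevance through several mediators by assuming unanimity, that is, that an influence keeps its direction across contexts. Such monotonicity also underlies the sign calculi of Wellman (1990), Druzdzel and Henrion (1993), and VanderWeele and Robins (2010). In the example it fails for both links into $j$. Renooij, van der Gaag and Parsons (2002) admit context-specific signs, but within a given Bayesian net, and their concern is inference from given observations.

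Other results concern a single connection. Danks and Glymour (2001) discuss the product rule for binary variables connected by one trek, and its failure to extend to several treks. For singly connected linear models, Peña (2020) shows that conditioning on side branches rescales a covariance without changing its sign. Theorem 2 below uses the binary counterpart of this fact. For Gaussian nets and a given conditioning set, Drton, Henckel, Hollering and Misra (2024) characterize when the determinant governing conditional dependence is a single monomial in the parameters, which excludes cancellation.

The idea of exhibiting one causal route by holding other variables fixed is found in Hitchcock (2001). Glynn (2011) makes probability raising conditional on actual values part of an analysis of singular causation. The example shows that an arbitrary route cannot be exhibited in this way. My contribution is to prove, under (1), that some binary route always can, and to determine the limits of the method.

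## 4 Isolated Chains

The chain $\langle i,k,j\rangle$ failed because the variable held fixed had two parents on it. Conditioning on that variable created a new dependence between them. This suggests the following notion. Let $W$ be the set of variables from which a chain leads to $j$, including $j$ itself.

**Definition 3:** A chain $\pi$ from $i$ to $j$ is *isolated* iff no member of $W$ has two parents on $\pi$.

An isolated chain is strict in Spohn's sense, and it has no chord in the moral graph of $W$ (Lauritzen et al. 1990). Any number of other chains may leave it and rejoin it.

To find an isolated chain, I apply to the whole net the greedy step by which Spohn, in proving his Theorem 7(d), shortens a given chain. For later use, let $W_M$ be the set of variables from which a chain avoiding $M$ leads to $j$. Thus $W_\emptyset=W$.

**Theorem 1:** Let $M\subseteq(i,j)$ and $i\in W_M$. Put $i_1=i$ and, until $j$ is reached, let $i_{r+1}$ be the latest child of $i_r$ in $W_M$. Then no member of $W_M$ has two parents on the resulting chain. In particular, if any chain leads from $i$ to $j$, an isolated one does.

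*Proof:* Each member of $W_M-\{j\}$ has a child in $W_M$, so the construction reaches $j$. Suppose $v\in W_M$ had parents $i_r$ and $i_s$ with $r<s$. Then $v>i_s\ge i_{r+1}$, contrary to the choice of $i_{r+1}$. ∎

Next we must see what conditioning does to such a chain. The facts held fixed may be effects of its members, and so carry the additional information about them that Spohn's hypotheses exclude. This information turns out to be harmless as long as each fact concerns only one member.

**Definition 4:** Relative to $M\subseteq(i,j)$, a variable is *free* iff it is not in $M$. It is *live* iff a chain leads from it to a member of $M\cup\{j\}$. It is a *junction* iff it has at least two free parents.

Members of $M\cup\{j\}$ are live, and so are parents of live variables. For binary variables $i_1<\dots<i_n$, write $A_r={}^\omega i_r$ and $x_r=x_{i_ri_{r+1}}$. Define stochastic $2\times2$ matrices $Q_r$ by

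$$Q_r(a,1)=p_{i_{r+1}}-(1-a)x_r,\qquad Q_r(a,0)=1-Q_r(a,1).$$

Their entries are positive, and $\det Q_r=x_r$. The following auxiliary theorem is stated generally enough to serve in Section 5 as well.

**Theorem 2:** Let $P$ be ideal in $\omega$, let $M\subseteq(i,j)$, and let all free live variables be binary. Put $i_1=i$, and let $\langle i_2,\dots,i_n\rangle$ be a chain avoiding $M$, with $n\geq2$, $i<i_2$ and $i_n=j$. Suppose that no live $l\ge i_2$ is a junction, and that $i_2$ has no free parent except possibly $i$. Then there are positive functions $h_1,\dots,h_{n-1}$ on $\{0,1\}$ such that

$$P(\upsilon_{i_1}=a_1,\dots,\upsilon_{i_n}=a_n\mid{}^\omega M)=\prod_{r=1}^{n-1}h_r(a_r)\,Q_r(a_r,a_{r+1}).\tag{2}$$

Put $h_n=g_n=1$ and, for $r<n$,

$$g_r(a)=\sum_bQ_r(a,b)\,h_{r+1}(b)\,g_{r+1}(b).\tag{3}$$

Then:

(a) $\langle i_1,\dots,i_n\rangle$ is a Markov chain conditional on ${}^\omega M$;

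(b) for $r<s$, the difference $P(A_s\mid A_r\cap{}^\omega M)-P(A_s\mid\bar A_r\cap{}^\omega M)$ has the sign of $x_r\cdots x_{s-1}$;

(c) we have

$$\Delta(M)=x_1\cdots x_{n-1}\cdot\frac{\prod_{r=2}^{n-1}h_r(0)h_r(1)}{g_1(0)\,g_1(1)}.\tag{4}$$

*Proof:* For $\upsilon\in{}^\omega M$, write $P(\{\upsilon\})=\prod_l\varphi_l$, where $\varphi_l=P({}^\upsilon l\mid{}^\upsilon\{<l\})$.

Consider a live $l\ge i_2$. It is in $M$ or binary, so $\varphi_l$ is $f_l$ or $1-f_l$ according to the value of $l$. It has at most one free parent, and that parent is live and hence binary. By (1), $\varphi_l$ depends only on the values of $l$ and of this parent.

It follows that a non-live variable later than $i_2$ occurs only in its own factor and in factors of later non-live variables. Sum over these variables, beginning with the latest. Each sum is $1$, so they disappear together with their factors.

Let $T$ consist of the live variables reachable from $i_2$ by chains avoiding $M$. Each member of $T-\{i_2\}$ has exactly one free parent, and this parent is in $T$. So $T$ is a tree with root $i_2$, and it contains $i_2,\dots,i_n$. Call $\varphi_l$ *attached* if $l\in T$, or if $l\in M$ has a parent in $T$. The attached factors involve only variables in $T\cup\{i\}$, and $i$ occurs at most in $\varphi_{i_2}$. No other remaining factor involves a member of $T$, because a free live child of a member of $T$ is itself in $T$.

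Sum the product of the unattached factors over the remaining free variables outside $T\cup\{i\}$, and divide by $P({}^\omega M)$. The result is a positive function $h_1(\upsilon_i)$.

Each attached factor belonging to a member of $M$ is a positive function of one member of $T$. Now sum over the variables in $T-\{i_2,\dots,i_n\}$, again beginning with the latest. When $l$ is reached, it occurs only in $\varphi_l$ and in positive functions of $\upsilon_l$ alone. Summing over it therefore leaves a positive function of its free parent alone.

What remains are the factors $\varphi_{i_{r+1}}=Q_r$ and positive functions of single members of the chain. None of these functions belongs to $j$, which has no children. Collecting them gives (2).

The rest is the usual backward normalization (cf. Pearl 1988). By (3), the matrices

$$Q'_r(a,b)=Q_r(a,b)\,h_{r+1}(b)\,g_{r+1}(b)/g_r(a)$$

are stochastic. The right side of (2) equals $h_1(a_1)g_1(a_1)\prod_rQ'_r(a_r,a_{r+1})$, which proves (a). Furthermore,

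$$\det Q'_r=x_r\,\frac{h_{r+1}(0)h_{r+1}(1)\,g_{r+1}(0)g_{r+1}(1)}{g_r(0)g_r(1)}.$$

Every stochastic $2\times2$ matrix $Q$ has determinant $Q(1,1)-Q(0,1)$. Hence the difference in (b) is $\det(Q'_r\cdots Q'_{s-1})$, and (b) follows. For $r=1$ and $s=n$, the product of the determinants telescopes to (4). ∎

Together, the two theorems yield the main result.

**Theorem 3:** Suppose that $P$ is ideal in $\omega$, that some chain leads from $i$ to $j$, and that the variables on such chains are binary. Then there is an isolated chain from $i$ to $j$. For every isolated chain $\pi=\langle i_1,\dots,i_n\rangle$, conclusions (a)–(c) of Theorem 2 hold with

$$M=W-\pi,\qquad h_r(a)=\prod_{m\in M:\ i_r\to m}\bigl(p_m-(1-a)\,x_{i_rm}\bigr)\quad(1<r<n).$$

Thus $\Delta(M)$ is non-zero and has the sign of $\pi$. In particular:

(i) if all chains from $i$ to $j$ have positive sign, as they do when all are causal chains, then $\Delta(M)>0$;

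(ii) if $\pi$ is the only chain from $i$ to $j$, then $\Delta(M)=x_1\cdots x_{n-1}$.

*Proof:* An isolated chain exists by Theorem 1. Relative to $M=W-\pi$, the live variables are the members of $W$, and the free live variables are the members of $\pi$. Every free parent of a live variable is therefore on $\pi$. Since $\pi$ is isolated, there is no live junction, and Theorem 2 applies.

In its proof we now have $T=\{i_2,\dots,i_n\}$. So for $1<r<n$, $h_r$ is the product of the factors of the children of $i_r$ in $M$. These factors are given by (1).

Claim (i) is immediate from (4). In case (ii), no member of $\pi$ has a child in $M$, since such a child would lie on a second chain. Hence $h_2,\dots,h_{n-1}$ and $g_1$ are identically $1$. ∎

The set $M$ can be found in linear time, by one backward search for $W$ followed by the construction of Theorem 1. In the example of Section 3, this construction yields $\langle i,l,j\rangle$ and $M=\{k\}$.

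Part (ii) already strengthens the earlier result. Spohn's Theorem 16 assumes an $\omega$-Markov chain, a set $M$ satisfying three clauses, and ideal circumstances in every world of ${}^\omega M$. Uniqueness of the chain is there only a necessary condition for such a set to exist. Part (ii) obtains the Markov property and the product formula, for an explicit set, from uniqueness and ideality in $\omega$ alone. The rest of Theorem 3 covers the nets that his Theorem 17 excludes.

Ideality cannot simply be omitted. Take binary $i<k<j$, with $f_k$ as in Section 3. Let $f_j(\upsilon_i,\upsilon_k)$ be $0.5$, $0.4$, $0.5$, $0.9$ at $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$. The net is then the single causal chain $\langle i,k,j\rangle$, but $\Delta(\{k\})=0$ and $\Delta(\emptyset)=-0.28$.

Still, the proofs use nothing about links except (1) and their temporal direction. This has two consequences.

First, one may enlarge $N(l)$ to the set of variables directly relevant to ${}^\omega l$ in some world. Then $f_l$ depends only on $N(l)$, and (1) holds for every $P$. So Theorem 1 and conclusions (a)–(c) for isolated binary chains hold in the enlarged net without any assumption of ideality, though some $x_r$ may now vanish. This extends Spohn's Theorem 14 to arbitrary nets.

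Secondly, simultaneous variables may be admitted if they are mutually independent given their common past. Before restricting to $[i,j]$, break the ties, putting $i$ last and $j$ first among their contemporaries. The functions $f_l$, and hence the links, are unchanged. The new instances of (1) have $k\notin N(l)$, and they follow from the instance $k=i$.

## 5 The Circumstances of Indirect Causes

Theorem 3 supplies one choice of circumstances. Might another choice guarantee positive relevance where this one does not? From now on, all variables are binary. Let $G$ be any net of signed, forward-directed links on $I=[i,j]$.

**Definition 5:** A *model* of $G$ is a strictly positive measure which is ideal in $\omega$ and has the net $G$. It is *unanimous* iff each $f_l$ depends only on the parents of $l$ and, whatever the values of the others, is strictly increasing or decreasing in each parent $k$ according to $\sigma_{kl}$.

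A unanimous model has the same links, and ideal circumstances, in every world.

I shall construct models by making most links negligible, as in completeness proofs for d-separation (cf. Meek 1995). Any functions $f_l$ of the earlier variables with values in $(0,1)$ define a strictly positive measure. Suppose that each $f_l$ depends only on the parents of $l$ in $G$ and is weakly monotone in the prescribed directions. For small $\varepsilon>0$, the functions

$$f_l+\varepsilon\sum_{k\to l}\sigma_{kl}\upsilon_k\tag{5}$$

then define a unanimous model of $G$. We still obtain a model if we add to some $f_l$ a term that vanishes unless at least two parents of $l$ have the value $0$, provided the values stay in $(0,1)$. Such a term affects neither the strengths nor (1). Since $\Delta(M)$ and the strengths are continuous in $\varepsilon$, it suffices to establish strict inequalities at $\varepsilon=0$.

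Let $S$ be a set of links, at most two of which enter any variable. To *switch on* $S$ is to put, for all $l$,

$$f_l=\tfrac12+\tfrac14\sum_{(k\to l)\in S}\sigma_{kl}\bigl(\upsilon_k-\tfrac12\bigr).$$

Consider a switched-on chain whose members after the first receive no other link of $S$. Its transition probability from the value $a$ of its first member to the value $1$ of its last is $\frac12+\beta(a-\frac12)$. Here $\beta\ne0$ is the product of the numbers $\sigma_{kl}/4$ along it. I call $\beta$ the *coefficient* of the chain. A one-member chain has coefficient $1$.

We can now classify all sets $M$. Let $z$ be the latest live junction relative to $M$, or let $z=i$ if there is none. Start at $j$. As long as the current variable is later than $z$ and has a free parent, move to that parent. The parent is unique, since every variable visited is live. Call the resulting chain the *trace* of $M$, and let $e$ be its earliest member.

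**Theorem 4:** For each $M\subseteq(i,j)$, exactly one of the following holds:

(a) $e=i$, and $\Delta(M)$ has the sign of the trace in every model of $G$;

(b) $e>z$, and $\Delta(M)=0$ in every model of $G$;

(c) $i<e\le z$, and $\Delta(M)$ is positive in one model of $G$ and negative in another. The two models can be chosen to agree on all $p_l$ and all strengths.

*Proof:* If $e=i$, the second member of the trace is later than $z$, so Theorem 2 applies to the trace. If $e>z$, then $e$ has no free parent, and Theorem 2 applies with $i_2=e$ and $x_1=0$.

Suppose $i<e\le z$. Then $z$ is a junction. Let $u$ and $w$ be two of its free parents. Switch on the trace, and let $\beta$ be its coefficient.

If $e=z$, put $K=\{i,u,w\}$ and replace $f_z=\frac12$ by

$$f_z=\tfrac12+\delta\prod_{k\in K}(1-\upsilon_k),\qquad\delta=\pm\tfrac14.\tag{6}$$

The members of $M$ are independent of the free variables. Hence $\Delta(M)=-\delta\beta\,2^{1-|K|}$, which changes sign with $\delta$.

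If $e<z$, take a chain from $z$ to $M\cup\{j\}$, and cut it off at its first member $m$ in that set. This chain is disjoint from the trace. Indeed, $z$ is not on the trace, so a first common member would be a live junction later than $z$. In particular, $m\in M$.

Switch on this chain too, and let $\beta'$ be its coefficient. Use (6) with $K=\{i,e,u,w\}$. Conditional on ${}^\omega M$, the joint distribution of $i$ and $e$ is proportional to

$$\tfrac12+\delta\beta'\,2^{2-|K|}(1-\upsilon_i)(1-\upsilon_e).$$

As a $2\times2$ matrix, this has a non-zero determinant with the sign of $\delta\beta'$. That is therefore the sign of the conditional relevance of $A$ to ${}^\omega e$. Since $\Delta(M)$ is $\beta$ times this relevance, it again changes sign with $\delta$.

In both cases, the term added in (6) vanishes unless $\upsilon_u=\upsilon_w=0$. So (5), with the same small $\varepsilon$ for both values of $\delta$, yields the two models. ∎

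The net thus guarantees that $A$ raises the probability of $B$ given ${}^\omega M$ exactly when the trace of $M$ reaches $i$ and has positive sign. This condition is stated wholly in causal and temporal terms.

In cases (a) and (b), any chain from $i$ to $j$ that avoids $M$ must, read backwards, follow the trace. If two such chains avoid $M$, we are therefore in case (c). This bears on Spohn's (P5) and (P4a), his renderings of proposals by Good and Cartwright. They delete, respectively, all intermediate variables and all intermediate members of causal chains. As soon as there are two causal chains, neither guarantees positive relevance.

One might hope that unanimity would make suitable circumstances available in more nets. The next theorem shows that it does not.

**Theorem 5:** The following assertions about $G$ are equivalent:

(a) some isolated chain from $i$ to $j$ has positive sign;

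(b) for some $M\subseteq(i,j)$, $\Delta(M)>0$ in every model;

(c) for some $M\subseteq(i,j)$, $\Delta(M)>0$ in every unanimous model.

Moreover, a chain leads from $i$ to $j$ iff, for some $M\subseteq(i,j)$, $\Delta(M)\ne0$ in every model.

*Proof:* Theorem 3 gives (a) ⇒ (b), as well as the "only if" part of the last assertion. The implication (b) ⇒ (c) is trivial. The remainder has three steps, of which the first also completes the last assertion.

*Step 1. If no chain from $i$ to $j$ avoids $M$, then $\Delta(M)=0$ in some unanimous model.*

Let $D$ be the set of variables reachable from $i$ by chains avoiding $M$. Then $j\notin D$, and every child of a member of $D$ lies in $D\cup M$. Put $\ell_l=\sum_{k\to l}\sigma_{kl}\upsilon_k$. For $l\notin D-\{i\}$, choose $f_l=\frac12\exp(\eta\ell_l)$ with small $\eta>0$.

Call a function *multiplicative* if it has the form $c\prod_k\mu_k^{\upsilon_k}$ with positive constants. On ${}^\omega M$, the product $\Phi$ of the factors $f_m$, $m\in M$, is multiplicative. We now choose $f_v$ and sum over $v$ for each $v\in D-\{i\}$, beginning with the latest. Each sum is absorbed into $\Phi$, which will remain multiplicative.

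When $v$ is reached, it occurs only in its own factor and in $\Phi=\mu^{\upsilon_v}\Phi'$, where $\Phi'$ does not involve $v$. The sum over $v$ is

$$\Phi'\cdot\bigl(1+(\mu-1)f_v\bigr).$$

If $\mu=1$, choose $f_v=\frac12\exp(\eta\ell_v)$. Otherwise choose

$$f_v=\frac{\sqrt\mu\,\exp\bigl(\eta\,\mathrm{sgn}(\mu-1)\,\ell_v\bigr)-1}{\mu-1}.$$

At $\eta=0$ this equals $1/(1+\sqrt\mu)$. So it lies in $(0,1)$ for sufficiently small $\eta>0$, which may depend on $v$. It is strictly monotone in the prescribed directions, and it makes the sum multiplicative, as required.

When all of $D-\{i\}$ has been removed, $i$ occurs only in its own factor and in the multiplicative function $\Phi$. Given ${}^\omega M$, it is therefore independent of the remaining free variables, including $j$.

Now let $M$ satisfy (c). By Step 1, $i\in W_M$. Let $\pi=\langle i_1,\dots,i_n\rangle$ be the chain that Theorem 1 provides for this $M$.

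*Step 2. The sign of $\pi$ is positive.*

Switch on $\pi$ alone. Then $\Delta(M)$ is the coefficient of $\pi$. If this were negative, (5) would contradict (c).

*Step 3. The chain $\pi$ is isolated.*

Suppose $v\in W$ has parents $i_r$ and $i_s$ with $r<s$. By Theorem 1, $v\notin W_M$. So a chain from $v$ to $j$ meets $M$. Cut it off at its first member in $M$. The resulting segment is disjoint from $\pi$, since otherwise $v$ would be in $W_M$.

Switch on this segment, with coefficient $\beta$. Switch on also the parts of $\pi$ from $i$ to $i_r$ and from $i_s$ to $j$. Let $y=\upsilon_{i_r}$ if the link $i_r\to v$ is positive, and $y=1-\upsilon_{i_r}$ otherwise. Define $y'$ likewise from $i_s$. Consider the two choices

$$f_v=\tfrac12+\tfrac14yy'\qquad\text{and}\qquad f_v=\tfrac12-\tfrac14(1-y)(1-y').$$

Both are weakly monotone in the prescribed directions. The probability of ${}^\omega M$ given the values on $\pi$ is proportional to $L=\frac12+\beta(f_v-\frac12)$. As a matrix in $(y,y')$, $L$ has determinant $\beta/8$ under the first choice and $-\beta/8$ under the second.

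Given ${}^\omega M$, the joint distribution of $i$ and $j$ is proportional to the matrix product $ULV$. Here $U$ is the unconditional joint distribution of $\upsilon_i$ and $y$, and $V$ is the transition matrix from $y'$ to $\upsilon_j$. Both are non-singular and independent of the choice of $f_v$. Since $\Delta(M)$ has the sign of $\det(ULV)$, one of the choices makes it negative. By (5), this contradicts (c). ∎

In this theorem $M$ is chosen from the net, before the probabilities are specified. The order matters. Take $i<e<m<m'<u<w<j$ with the links

$$i\to m,\quad e\to m,\quad m\to m',\quad e\to u\to j,\quad e\to w\to j,$$

and give the last two chains opposite signs. Then $A$ is causally irrelevant to $B$.

In any model, (1) makes $f_{m'}=a+b\upsilon_m$ with $ab\ne0$. Factorizing as above shows that $\Delta(\{m,u\})$ and $\Delta(\{m,w\})$ have opposite signs unless the matrix $f_m(\upsilon_i,\upsilon_e)$ is singular. If it is singular, write it as $\alpha(\upsilon_i)\gamma(\upsilon_e)$. Neither function is constant, since both links into $m$ exist. The matrix with entries $a+bf_m$ then has determinant

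$$ab\,(\alpha(1)-\alpha(0))(\gamma(1)-\gamma(0))\ne0,$$

so $\Delta(\{m',u\})$ and $\Delta(\{m',w\})$ have opposite signs. Every model thus has some $M$ with $\Delta(M)>0$. Circumstances selected after inspecting the probabilities can make even an irrelevant fact look like a cause.

It remains to ask when the correction factor in (4) can be avoided.

**Theorem 6:** For a chain $\pi=\langle i_1,\dots,i_n\rangle$ from $i$ to $j$ in $G$, the following are equivalent:

(a) $i_2$ is the only child of $i_1$ on $\pi$, and for $1<r<n$, $i_{r+1}$ is the only child of $i_r$ in $W$;

(b) for some $M\subseteq(i,j)$, $\Delta(M)=x_1\cdots x_{n-1}$ in every model;

(c) for some $M\subseteq(i,j)$, this equation holds in every unanimous model.

*Proof:* Assume (a). If $v\in W$ had parents $i_r$ and $i_s$ with $r<s$, then (a) would give $v=i_{s+1}$. So $v$ would be on $\pi$, and (a) would also give $v=i_{r+1}$, which is impossible. Hence $\pi$ is isolated. The products defining $h_r$ in Theorem 3 are empty, and (b) follows. Clearly (b) implies (c).

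Assume (c). By (5) and continuity, the equation holds whenever a set of links is switched on. Switching on $\pi$ alone shows that $\pi$ avoids $M$, since otherwise $\Delta(M)=0$.

If (a) fails, there is a link $i_r\to v$ with $v\in W-\{i_{r+1}\}$, where $r>1$ or $v$ is on $\pi$. Continue this link along a chain towards $j$, up to the first variable $w$ after $i_r$ that lies in $M$ or on $\pi$. Switch on $\pi$ and this detour.

If $w$ is on $\pi$, the members of $M$ are independent of the free variables. All $f_l$ are affine, so $\Delta(M)$ is the sum of the products of strengths along the two switched-on chains from $i$ to $j$. The additional product is non-zero, contradicting the equation.

If $w\in M$, then $r>1$. Let $\beta$ be the coefficient of the detour, and put $\alpha=x_1\cdots x_{r-1}$. Both have absolute value strictly between $0$ and $1$. Formula (2) holds with $h_r(a)=\frac12+\beta(a-\frac12)$, with $h_1$ constant, and with all other $h_s=1$. Thus $g_1(a)=\frac12+\alpha\beta(a-\frac12)$, and the correction factor in (4) is

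$$\frac{1-\beta^2}{1-\alpha^2\beta^2}<1.$$

This again contradicts the equation. ∎

An isolated chain is easy to find, and if all chains from $i$ to $j$ are positive, nothing more is needed. Negative links change the situation. The next proof adapts the reduction for paths with forbidden pairs due to Gabow, Maheshwari and Osterweil (1976).

**Theorem 7:** It is NP-complete to decide whether a net satisfies conditions (a)–(c) of Theorem 5, even among nets in which $A$ is a cause of $B$.

*Proof:* A positive isolated chain can be checked in polynomial time.

For hardness, take a propositional formula in conjunctive normal form with $q\ge1$ non-empty clauses. Introduce variables $i=s_0<s_1<\dots<s_q=j$. For each occurrence $c$ of a literal in clause $t$, insert a variable $c$ between $s_{t-1}$ and $s_t$, with positive links $s_{t-1}\to c\to s_t$. For each pair of complementary occurrences, add a variable after all occurrences and before $j$. Give it positive links from the two occurrences and a negative link to $j$.

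Every variable is in $W$. The positive chains from $i$ to $j$ are exactly those that avoid the added variables. They are causal chains, and they correspond to the selections of one occurrence from each clause. Only an added variable can have two parents on such a chain. The chain is therefore isolated iff the selection contains no complementary pair. Such a selection exists iff the formula is satisfiable. ∎

These results have limits. They do not cover chains with many-valued members, continuous time, or simultaneous variables that remain dependent given their past. Nor do they say that an indirect cause raises the probability of its effect when all mediators are left open, which the example of Section 3 refutes.

For binary variables in ideal circumstances, however, they settle how far the net guarantees agreement between Spohn's structural, Markovian and positive relevance intuitions. Causal relevance, defined as a transitive closure, holds exactly when the net guarantees direct relevance in some reduced frame. That frame can be chosen so that the influence runs along a conditional Markov chain. And positive relevance can be guaranteed exactly when some isolated chain has positive sign.
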